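# A Sharp Speed Limit for Ternary SVD with Randomized Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Ternary SVD approximates an $M\times N$ matrix by $K$ scaled outer products of ternary vectors, found by ternarizing singular vectors of the residual. We determine how fast this approach can converge on large matrices of fixed aspect ratio when the vectors being ternarized are Gaussian with bounded, delocalized covariance. For inputs with a bounded, nondegenerate spectrum, relative error $\varepsilon$ requires $K\ge N(\ln(1/\varepsilon)/\bar\kappa-O(1))$, where $\bar\kappa$ is an explicit function of the ternarization angle and the aspect ratio. The bound allows adaptive covariances and any later refit of the coefficients within a mild size limit. Its leading constant is attained on Gaussian and Laplace matrices if a real correction of negligible rank is allowed, and the lower bound tolerates that correction. For accurate singular directions with frozen least-squares coefficients, we find a second explicit limit $\kappa_1$ and construct inputs that approach it. On square matrices at the published angle, $\kappa_1\approx0.625$ and $\bar\kappa\approx0.6775$, while the published guarantee is $0.083$. Evaluated numerically, both formulas put the cheapest angle between $32^\circ$ and $33^\circ$ for the shape on which $33^\circ$ was found by experiment. Exact, unrandomized singular vectors are not covered.

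## 1 Introduction

Most arithmetic in a neural network is spent on fixed linear maps. Ternary SVD (TSVD) [1] writes such a map as $U\operatorname{diag}(S)V$ with $U,V$ over $\{0,\pm1\}$, so that almost all multiplications become additions. Its direct transition algorithm repeatedly replaces the leading singular vectors of the residual by sparse ternary vectors within an angle $\theta$.

The form goes back to the semidiscrete decomposition [2]. Kolda and O'Leary [3] proved that its squared error contracts by $1-1/(MN)$ per term, and the recent ExTernD [4] has a guarantee of the same order. Neal Riasanovsky and El Kazdadi [5] observed exponential decay for sign factors on Gaussian matrices. For $M\ge N$, Chen et al. [1, Theorem 2] proved an error bound $e^{-\kappa K/N}$ with $\kappa=\frac12\cos^2 2\theta$. Their proof needs $\theta<\pi/4$, although the inequality is printed reversed. They selected $\theta=0.576$, or $33^\circ$, by experiment.

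At that angle the guarantee is $\kappa=0.083$. Counting ternary matrices of the resulting density only excludes $\kappa>1.56$ for square Gaussian inputs. This leaves open how much faster the method could be, and why that angle works best.

We answer both questions for randomized directions. Ternarizing such a direction produces an isotropic error, which limits how quickly a regularized determinant of the residual can fall. Our contributions are:

- We prove a speed limit $\bar\kappa$ for all delocalized Gaussian directions, with coefficients refitted freely up to size $\exp(N^{1/4})$ (Theorem 1). We match its leading constant on standard random matrices, allowing a correction of negligible rank (Theorem 4).
- We prove a limit $\kappa_1$ for a randomized form of the update analyzed in [1], and show by example that it is sharp (Theorems 2 and 3).
- We compare the formulas with the angle, sparsity and operation counts reported in [1].

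## 2 Preliminary

### 2.1 Ternarization and Its Cost

Throughout, $N\to\infty$, $M\ge N$ and $N/M\to\gamma\in(0,1]$. All other parameters, including $\varepsilon$, stay fixed in this limit. "With high probability" means with probability tending to one, and $\|\cdot\|$ is the Euclidean or operator norm.

Fix $\tau>0$ and apply $\mathsf T(x)=\operatorname{sign}(x)\mathbf 1_{|x|>\tau}$ entrywise. For a standard normal $\xi$, put
$$r=\Pr(|\xi|>\tau),\qquad c=\cos\theta=\mathbb E[\xi\,\mathsf T(\xi)]/\sqrt r .$$
A long Gaussian vector makes an angle $\theta+o(1)$ with its ternarization, which has density $r+o(1)$. The sparsest choice at $\theta=0.576$ is $\tau\approx1.091$, with $r\approx0.275$.

A TSVD of this density uses $rK(M+N)$ additions and $K$ multiplications. An error $e^{-\kappa K/N}$ therefore costs $\Gamma\ln(1/\varepsilon)$ additions per weight, where
$$\Gamma=r(1+\gamma)/\kappa. \tag{1}$$

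### 2.2 Randomized Directions

A **randomized process** draws $x_1,\dots,x_K\in\mathbb R^{M+N}$. Given the input and all earlier choices, $x_j$ is centered Gaussian with covariance $\Sigma_j$. The first $M$ entries of $\mathsf T(x_j)$ form column $j$ of $U$, and the rest form row $j$ of $V$. The covariances may be chosen adaptively, provided that with high probability
$$\|\Sigma_j\|\le L,\qquad \max_{i,k}|(\Sigma_j-I)_{ik}|\le\zeta_N\qquad\text{for all }j, \tag{2}$$
for a constant $L$ and some $\zeta_N\to0$.

The main example is a **round** of the direct transition, with parameters $(\psi,\delta,\omega)$. Here $\psi\ge0$ is continuous and $\psi(0)=0$. For the residual $R=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$, set $\pi_i=\psi(\sigma_i)/\sum_l\psi(\sigma_l)$. Draw $q=\lfloor\delta N\rfloor$ independent pairs
$$u=\sum_i\sqrt{\pi_i}\,\xi_i\mathbf u_i,\qquad v=\sum_i\sqrt{\pi_i}\,\xi_i\mathbf v_i ,$$
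with standard normal $\xi_i$, much as in randomized SVD [6]. Let $\hat u=\mathsf T(\sqrt M u)$ and $\hat v=\mathsf T(\sqrt N v)$. For each pair, subtract
$$\omega\,\frac{\hat u^\top R\hat v}{\|\hat u\|^2\|\hat v\|^2}\,\hat u\hat v^\top .$$
The coefficients are then frozen. The choice $\omega=1$ is the least-squares update of [1, Theorem 2 and Corollary 1].

The **law** of a sequence of matrices is the limiting distribution $\mu$ of its $N$ singular values. In a round we require $\int\psi\,d\mu>0$ and write
$$d\nu=\frac{\psi\,d\mu}{\int\psi\,d\mu},\qquad \bar\sigma=\int\sigma\,d\nu,\qquad \chi=\lim q\sum_i\pi_i^2 .$$
The round is **$\eta$-accurate** if $\nu$ has standard deviation at most $\eta\bar\sigma$ and $\chi\le\eta^2$. Its pairs are then approximate singular pairs, and nearly orthogonal to one another.

Let $H=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}$ be the dilation of $R$, and let $\Pi_1,\Pi_2$ project onto its two blocks. A finite family of matrices is **flat** if two conditions hold in probability:

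- the norms are bounded;
- every product of the dilations is, uniformly in its entries, within $o(1)$ of a constant linear combination of $\Pi_1,\Pi_2$.

A flat matrix has a compactly supported law. Matrices with Haar singular vectors and bounded, convergent spectra are flat, by concentration of measure. So are $N^{-1/2}$ times matrices of i.i.d. centered entries with all moments, by the entrywise Marchenko–Pastur law [7]. The latter have atomless laws.

**Lemma 1.** *A round applied to a member $R$ of a flat family satisfies (2), and the family stays flat when the new residual is added. The new law $\mu'$ is also the law of*
$$R-s\sum_{j\le q}\big(cu_j+\sqrt{1-c^2}\,g_j\big)\big(cv_j+\sqrt{1-c^2}\,g_j'\big)^\top,\qquad s=\omega c^2\bar\sigma, \tag{3}$$
*where $g_j\sim\mathcal N(0,I/M)$ and $g_j'\sim\mathcal N(0,I/N)$ are independent. It depends only on $\mu$ and the parameters.*

This is a Gaussian equivalence statement in the spirit of [8, 9]. All proofs are in the supplement.

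## 3 Speed Limit of Ternary SVD

For $0<p<1$, put
$$P=p\tan^2\theta,\qquad Q=(1-\gamma+\gamma p)\tan^2\theta .$$

### 3.1 Lower Bound for Refitted Coefficients

Define
$$\bar\lambda(p)=\frac12\ln\!\Big(1+\big(\sqrt{P(1+Q)}+\sqrt{Q(1+P)}\big)^{-2}\Big),\qquad \bar\kappa=\min_{0<p<1}\frac{\bar\lambda(p)}{1-p}.$$
The minimum exists, because the ratio diverges at $1$ and either diverges or has slope $-\infty$ at $0$.

Call a real matrix $Z$ a **negligible correction** if $\operatorname{rank}Z\le N/\ln^3(1/\varepsilon)$ and $\|Z\|_F\le3\|W\|_F$.

**Theorem 1.** *Let $W$ have bounded norm and a law $\mu$ with no atom at $0$. There is $C=C(\mu,\theta,\gamma)$ such that, for $0<\varepsilon<1/10$ and every randomized process with*
$$K\le N\big(\ln(1/\varepsilon)/\bar\kappa-C\big),$$
*with high probability*
$$\|W-Z-U\operatorname{diag}(S)V\|_F>\varepsilon\|W\|_F$$
*simultaneously for all $S$ with $\|S\|_\infty\le\exp(N^{1/4})$ and all negligible corrections $Z$.*

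**Remark 1.** The input need not be flat, and $S$ may be chosen after all the vectors are known. Since $\|W\|_F\asymp\sqrt N\|W\|$, the bound also holds for the relative operator-norm error measured in [1], with a different $C$.

### 3.2 Direct Transition with Frozen Coefficients

For $0<\omega<2$, put
$$a=\omega c^4,\qquad A=2a-a^2(1+P+Q),\qquad B=a^2PQ .$$
Then $A-B=2a-a^2(1+P)(1+Q)>0$. Define
$$\lambda_\omega(p)=-\frac12\ln\!\big(1-(\sqrt A-\sqrt B)^2\big),\qquad \kappa_\omega=\inf_{0<p<1}\frac{\lambda_\omega(p)}{1-p}.$$

**Theorem 2.** *Let $W$ be flat, with no atom at $0$ in its law. For every $\beta>0$ there are $\eta,C>0$ with the following property. With high probability, a fixed finite list of $\eta$-accurate rounds with parameter $\omega$ does not reach relative Frobenius error $\varepsilon$ if it uses*
$$K\le N\big(\ln(1/\varepsilon)/(\kappa_\omega+\beta)-C\big)$$
*terms.*

The rounds may use any part of the spectrum. The next theorem shows that the top of the spectrum can achieve the limit. We write $\mathcal W_k$ for the Wasserstein distance of order $k$.

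**Theorem 3.** *For each $0<\omega<2$ there is a law $\mu_*$ on $(0,1]$, with $\frac12$-Hölder distribution function, for which the following holds. For all $\eta,T>0$ there are a compactly supported law $\mu^\circ$ with $\mathcal W_2(\mu^\circ,\mu_*)\le\eta$ and a list of $\eta$-accurate rounds with parameter $\omega$, using between $TN$ and $(T+\eta)N$ terms. On every flat input with law $\mu^\circ$, with high probability,*
$$\left|\ln\frac{\|W\|_F}{\|R\|_F}-\kappa_\omega\frac KN\right|\le\eta$$
*after every round. In each round at most $\eta N$ singular values exceed $(1+\eta)\bar\sigma$.*

**Remark 2.** In Theorems 1 and 2, one constant $C$ serves all laws in a $\mathcal W_2$-neighborhood of the given law. Theorem 3 therefore shows that $\kappa_\omega$ cannot be lowered.

### 3.3 Attaining the Limit on Random Matrices

**Proposition 1.** $\max_{0<\omega<2}\kappa_\omega=\bar\kappa$.

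Thus one fixed multiple of the least-squares step reaches the limit that holds for refitted coefficients. At $\theta=0.576$ this multiple is about $1.23$ for $\gamma=1$ and $1.20$ for $\gamma=\frac12$.

Other inputs can be steered cheaply to the spectrum of Theorem 3.

**Theorem 4.** *Let $W$ be flat with an atomless law. For all small $\varepsilon$ there is a randomized process with*
$$K\le N\big(\ln(1/\varepsilon)/\bar\kappa+C\ln\ln(1/\varepsilon)\big),$$
*together with bounded coefficients $S$ and a negligible correction $Z$, such that with high probability*
$$\|W-Z-U\operatorname{diag}(S)V\|_F\le\varepsilon\|W\|_F .$$

**Corollary 1.** *On Gaussian or Laplace matrices, let the process, the coefficients and the correction be as in Theorem 1. Then the least possible number of additions per weight in $U$ and $V$ is*
$$(1+o(1))\,\frac{r(1+\gamma)}{\bar\kappa}\,\ln\frac1\varepsilon,$$
*as $N\to\infty$ and then $\varepsilon\to0$.*

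### 3.4 Optimal $\theta$ in Theory

The table evaluates the formulas for $\gamma=\frac12$, the shape used in [1] to select $\theta$. The costs $\Gamma_1$ and $\bar\Gamma$ come from (1) with $\kappa_1$ and $\bar\kappa$.

| $\tau$ | $\theta$ | $r$ | $\kappa_1$ | $\bar\kappa$ | $\Gamma_1$ | $\bar\Gamma$ |
|---|---|---|---|---|---|---|
| 0.90 | 28.7° | 0.368 | 0.650 | 0.684 | 0.850 | 0.808 |
| 1.00 | 30.8° | 0.317 | 0.573 | 0.604 | 0.831 | 0.788 |
| 1.07 | 32.5° | 0.285 | 0.516 | 0.545 | 0.828 | 0.784 |
| 1.091 | 33.0° | 0.275 | 0.499 | 0.527 | 0.828 | 0.784 |
| 1.20 | 35.9° | 0.230 | 0.411 | 0.435 | 0.840 | 0.794 |
| 1.30 | 38.8° | 0.194 | 0.336 | 0.355 | 0.863 | 0.817 |

Numerically, both costs are smallest between $32^\circ$ and $33^\circ$. The location of these minima is an evaluation of the formulas, not a further theorem. At the published angle, passing from $\kappa_1$ to $\bar\kappa$ saves about $5\%$ of the additions for this shape and $8\%$ for square matrices.

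## 4 Comparison with Published Experiments

We ran no new experiments. Those in [1] use exact singular vectors and trained weights, so this section is only a consistency check.

Our density $0.275$ agrees with the range $0.275$–$0.279$ listed for the fully connected layers of ConvNeXt-T in [1].

A transformer block has one third of its weights at $\gamma=1$ and two thirds at $\gamma=\frac14$. At $\theta=0.576$, this mixture gives $\Gamma_1\approx0.801$ and $\bar\Gamma\approx0.762$. A measured slope follows from two tolerances in [1]. We divide the change in additions by the number of multiplications replaced and by the change in $\ln(1/\varepsilon)$.

| Model | Tolerances | Measured slope |
|---|---|---|
| BERT base | 5%, 1% | $(29.40-15.88)/(10.85\ln5)\approx0.774$ |
| OPT-6.7B | 2%, 1% | $(31.98-24.64)/(13.61\ln2)\approx0.778$ |

Both slopes lie between our two constants, about $2\%$ above $\bar\Gamma$. This is the expected place for them, since the experiments refit their coefficients. No parameter was fitted.

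## 5 Conclusion and Discussion

For randomized directions, the best convergence exponent of TSVD is $\bar\kappa$, and the exponent $\kappa_1$ of frozen least squares is within a few percent of it at the published angle. A large gain needs a different way of choosing ternary vectors. The form itself allows one: Lupanov's factorization [10], applied to a bit plane, is a TSVD with $O(N^2/\log N)$ additions, though of far larger rank.

Three points remain open. First, we do not treat exact singular vectors, and we use a fixed threshold rather than one chosen for each vector. Second, Theorem 1 covers refitting between rounds whenever (2) holds, but we verify (2) only for frozen coefficients. Third, we do not prove that the plain iteration drives every input toward $\mu_*$; Theorem 4 steers it there.

# Supplemental Materials

## S1 Proof

We may assume that (2) always holds, by replacing any offending covariance with $I$. Write $x=(\sqrt M u,\sqrt N v)$, and set $\tilde u=\hat u/\sqrt{rM}$ and $\tilde v=\hat v/\sqrt{rN}$.

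### S1.1 Ternarized Gaussian Vectors

**Lemma S1.** *Let $x\sim\mathcal N(0,\Sigma)$. For large $N$, uniformly over $\Sigma$ satisfying (2):*

*(a) $\mathbb E\exp\langle e,\mathsf T(x)\rangle\le\exp(L\|e\|^2)$ for every vector $e$.*

*(b) $\mathbb E\,\mathsf T(x)\mathsf T(x)^\top=r(c^2\Sigma+(1-c^2)I)+o(1)$ in operator norm.*

*(c) For each $F$ with $\|F\|\le1$, the form $\mathsf T(x)^\top F\,\mathsf T(x)$ is within $o(N)$ of its mean, except with probability $\exp(-N^{0.95})$.*

*Proof.* (a) We use [11, Theorem 1]. If the correlation matrix of a centered Gaussian vector has norm at most $k$, then
$$\mathbb E\prod_i f_i(x_i)\le\prod_i\big(\mathbb Ef_i(x_i)^k\big)^{1/k}$$
for nonnegative $f_i$. Take $k=2L$ and $f_i=\exp(e_i\mathsf T)$, and apply Hoeffding's lemma.

(b) Expand each coordinate in Hermite polynomials. Only odd degrees occur. Degree one contributes $rc^2\Sigma+o(1)$. The remainder has diagonal $r(1-c^2)+o(1)$ and off-diagonal entries $O(|\Sigma_{ik}|^3)$, whose absolute row sums are $O(\zeta_NL^2)$.

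(c) Choose Lipschitz functions $g,g_1$ with $|g|\le1$, $|\mathsf T-g|\le g_1$ and $\mathbb Eg_1(\xi)^2$ arbitrarily small. Replacing $\mathsf T$ by $g$ changes the form by at most $2\sqrt{M+N}\,\|g_1(x)\|$. In the underlying standard Gaussian vector, both this bound and $g(x)^\top Fg(x)$ are $O(\sqrt N)$-Lipschitz. A deviation $\beta N$ therefore has probability $e^{-\Omega_\beta(N)}$. Let $\beta\to0$ slowly. ∎

### S1.2 A Determinant Potential

Our use of a determinant under rank-one updates is inspired by the barrier method of [12]. For $y>0$, define
$$\Psi_R(y)=\frac1{2N}\ln\det(y^2+R^\top R),\qquad \Lambda_p(R)=\inf_{y>0}\big[\Psi_R(y)-p\ln y\big],$$
$$G_1=y^2(y^2+RR^\top)^{-1},\qquad G_2=y^2(y^2+R^\top R)^{-1},\qquad G_0=RG_2/y .$$
Put $p_R(y)=\operatorname{tr}G_2/N=y\Psi_R'(y)$. The same notation applies to laws.

**Lemma S2.** *Let $R$ be determined before $x$ is drawn. Put*
$$t_1=\mathbb E\,u^\top G_1u,\qquad t_2=\mathbb E\,v^\top G_2v,\qquad m=\mathbb E\,u^\top G_0v,$$
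*with expectations over $x$. Except with conditional probability $\exp(-N^{0.9})$, the following holds for all real $s$ and all $y>0$. With $R'=R-s\tilde u\tilde v^\top$ and $w=sc^2/y$,*
$$\Psi_{R'}(y)-\Psi_R(y)=\frac{\ln D}{2N},$$
$$D=\big(1-w(m+o(1))\big)^2+w^2(t_1+Q+o(1))(t_2+P+o(1)), \tag{S1}$$
*where $P,Q$ are evaluated at $p_R(y)$ and the errors are uniform. On this event, for each fixed $p\in(0,1)$,*
$$\Lambda_p(R')\ge\Lambda_p(R)-\frac{\bar\lambda(p)+o(1)}N. \tag{S2}$$

We call a step **good** when this event occurs.

*Proof.* The matrix $\begin{pmatrix}y&R\\-R^\top&y\end{pmatrix}$ has determinant $y^{M-N}\det(y^2+R^\top R)$ and inverse $\frac1y\begin{pmatrix}G_1&-G_0\\G_0^\top&G_2\end{pmatrix}$. The rank-two determinant formula gives
$$D=\Big(1-\frac sy\,\tilde u^\top G_0\tilde v\Big)^2+\frac{s^2}{y^2}(\tilde u^\top G_1\tilde u)(\tilde v^\top G_2\tilde v).$$
Lemma S1 yields (S1) for each $y$, because $\operatorname{tr}G_1/M=1-\gamma+\gamma p_R(y)+o(1)$. As $y$ varies, each $G_i$ traces a curve of operator-norm length at most $N$. A union bound over a net of polynomial size therefore covers all $y$.

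Let $O=\sum_i\mathbf u_i\mathbf v_i^\top$. Then
$$G_0=G_1^{1/2}O(I-G_2)^{1/2}=(I-G_1)^{1/2}OG_2^{1/2}.$$
With $t=\min(t_1,t_2)$, Cauchy–Schwarz gives $m^2\le t(1-t)+o(1)$. Writing $t+P=t(1+P)+(1-t)P$, and similarly for $Q$, it also gives
$$(t+P)(t+Q)\ge t(1-t)\big(\sqrt{P(1+Q)}+\sqrt{Q(1+P)}\big)^2. \tag{S3}$$
The minimum of $(1-wm)^2+w^2k$ over $w$ is $k/(k+m^2)$. Since $\bar\lambda$ decreases, $D\ge e^{-2\bar\lambda(p)}-o(1)$ whenever $p_R(y)\ge p-1/N$.

Finally, $\Psi_{R'}(y)-p\ln y$ decreases while $p_{R'}(y)<p$. Its infimum may thus be taken over the $y$ with $p_{R'}(y)\ge p$. At those $y$, interlacing gives $p_R(y)\ge p-1/N$. This proves (S2). ∎

### S1.3 Proof of Theorem 1

Scale so that $\|W\|_F^2/N\to1$. Let $p$ attain $\bar\kappa$, and choose $\sigma_0>0$ with $\mu[0,\sigma_0]<p$. At least $(1-p)N$ singular values exceed $\sigma_0$, so
$$\Lambda_p(W)\ge(1-p)\ln\sigma_0 .$$

Round the entries of $S$ to multiples of $N^{-3}$. This changes the residual by $O(1/N)$ and leaves $\exp(O(N^{5/4}))$ possible vectors. For each of them, start from $W$ and subtract the terms in order, skipping any step that is not good for the current matrix. Call the result $R_K$.

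For one vector, more than $\sqrt N$ steps are skipped with probability at most $2^K\exp(-N^{1.4})$. So, with high probability, this happens for none of them. By (S2),
$$\Lambda_p(R_K)\ge(1-p)\big(\ln\sigma_0-\bar\kappa K/N\big)-o(1). \tag{S4}$$

If $\operatorname{rank}(R'-R)\le k$, interlacing and Jensen's inequality give
$$\Psi_{R'}(y)\le\Psi_R(y)+\frac k{2N}\ln\Big(1+\frac{\|R'\|_F^2}{ky^2}\Big). \tag{S5}$$
Suppose $R=W-Z-U\operatorname{diag}(S)V$ has relative error at most $\varepsilon$. Jensen's inequality gives $\Psi_R(\varepsilon)\le\ln\varepsilon+1$. By (S5), adding back $Z$ raises this value by $O(1)$, uniformly in $\varepsilon$. Adding back the skipped terms raises it by $O(N^{-1/4})$. Hence
$$\Lambda_p(R_K)\le(1-p)\ln\varepsilon+O(1),$$
which contradicts (S4) when $C$ is large. ∎

### S1.4 Proof of Lemma 1

By passing to almost surely convergent subsequences and conditioning, we may take the given family to be deterministic. Let $\mathcal A$ be the algebra generated by its dilations and $\Pi_1,\Pi_2$, closed under approximation in $\limsup_N\|\cdot\|$. It contains all continuous functions of $H$. Each member is entrywise close to a constant combination of $\Pi_1,\Pi_2$.

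Extend $\psi$ by zero to negative arguments. The covariance of $(u,v)$ is $2\psi(H)/\sum_i\psi(\sigma_i)$. So the covariance of $x$ lies in $\mathcal A$, and its diagonal averages to $1$ on each block. This proves (2).

Let $z_j^1=(\tilde u_j,0)$ and $z_j^2=(0,\tilde v_j)$. By Lemma S1:

- unit linear forms in these vectors are subgaussian at scale $N^{-1/2}$;
- the matrices $N\,\mathbb E\,z^a(z^b)^\top$ lie in $\mathcal A$;
- bilinear forms in them concentrate.

Put $E=\sum_j\big(z_j^1(z_j^2)^\top+z_j^2(z_j^1)^\top\big)$. The usual net argument shows that $\|E\|$ is bounded with high probability and in every moment. All coefficients of the normalized terms equal $s+o(1)$, so the new dilation is $H-sE+o(1)$ in norm.

Consider a word $Y=F_0EF_1\cdots EF_k$ with $F_i\in\mathcal A$. Separate summand $j$ from every occurrence of $E$. The part of $Y$ that involves it is a sum of boundedly many terms
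$$Y_0z\,(z^\top Y_1z)\cdots(z^\top Y_{l-1}z)\,z^\top Y_l. \tag{S6}$$
Here each $z$ is $z_j^1$ or $z_j^2$, and the $Y_i$ are shorter words independent of summand $j$.

Each entry of (S6) is $O(1/N)$ in every $L^n$ norm. Burkholder's inequality, applied over $j$, shows that each entry of $Y-\mathbb EY$ is $O(N^{-1/2})$ in every $L^n$ norm. So the largest entry tends to zero.

We next show $\mathbb EY\in\mathcal A$ by induction on $k$, for all $q$ with $q/N\to\delta$. Expanding the first $E$ writes $\mathbb EY$ as $q$ times the expectation of terms (S6) with $Y_0=F_0$. By concentration and induction, each scalar $z^\top Y_iz$ tends to a constant in every $L^n$.

Replace these scalars by their limits. Testing against two unit vectors and using Hölder's inequality bounds the error in operator norm by $q\cdot o(1)\cdot O(1/N)=o(1)$. What remains is a combination of the matrices $F_0\,(q\,\mathbb Ezz^\top)\,\mathbb EY_l$, which lie in $\mathcal A$.

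This proves flatness. For words in $H$ and $E$, the limits in the recursion depend only on $\mu$, $\delta$ and the covariances. The Gaussian vectors in (3) have the same three properties and asymptotically the same covariances. They therefore give the same limiting moments. ∎

### S1.5 Proof of Theorem 2

By Lemmas 1 and S2, all steps are good with high probability. At the start of a round,
$$t_1=t_2=\sum_i\frac{\pi_iy^2}{y^2+\sigma_i^2},\qquad m=\sum_i\frac{\pi_iy\sigma_i}{y^2+\sigma_i^2}. \tag{S7}$$
During the round, each $G_i$ changes by a matrix of rank at most $2q$ and norm at most $2$. The covariance blocks of $(u,v)$ have Frobenius norm $(\sum_i\pi_i^2)^{1/2}$. So $t_1,t_2,m$ move by $O(\sqrt\chi)$, uniformly in $y$.

Put $X=y^2/\bar\sigma^2$. Accuracy gives
$$t_1,t_2=\frac X{1+X}+O(\eta),\qquad m=\frac{\sqrt X}{1+X}+O(\eta),\qquad w=\frac{a+o(1)}{\sqrt X}.$$
Without the errors, (S1) becomes
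$$D_\omega(X,p)=1-\frac A{1+X}+\frac BX. \tag{S8}$$
Its minimum is $e^{-2\lambda_\omega(p)}$, attained at $X^*=\sqrt B/(\sqrt A-\sqrt B)$.

Fix $p$ with $\lambda_\omega(p)/(1-p)<\kappa_\omega+\beta/2$, and evaluate $P,Q$ there. Consider any $y$ with $p_R(y)\ge p-1/N$. If $w^2PQ\ge2$, then $D\ge1$. Otherwise $w$ is bounded and $D\ge e^{-2\lambda_\omega(p)}-O(\eta)$.

Thus (S2) holds with $\lambda_\omega(p)+O(\eta)$ in place of $\bar\lambda(p)$. Conclude as in S1.3, with no skipped terms. ∎

### S1.6 Proof of Theorem 3

We construct a law that one round merely rescales, and then identify the rate. Constants $C$ depend only on $\theta,\gamma,\omega$. Write $m_k=\int\sigma^kd\mu$, with primes for $\mu'$.

Fix a small $h>0$. For a compactly supported law $\mu$, use the round with
$$\psi=(\sigma-1)_+,\quad \rho=\int\psi\,d\mu,\quad \delta=h\rho,\quad s=\omega c^2\min(\bar\sigma,\sigma_{\rm cap}),$$
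where $\sigma_{\rm cap}=1+\sqrt{1+2\cot^2\theta}$. If $\rho=0$, set $\mu'=\mu$. We will see that the cap is inactive. Let $\mathcal F\mu$ be the image of $\mu'$ under multiplication by $e^{h^2}$.

**Step 1: moments.** For any round, (3) gives
$$m_2'=m_2-2\delta sc^2\bar\sigma+\delta s^2(1+c^4\chi). \tag{S9}$$
Here $\chi=h(\bar\sigma-1)$ and $\bar\sigma\ge1$. Since $\omega<2$, for small $h$ we get
$$m_2'\le m_2-\delta/C. \tag{S10}$$

Put $n_3=\int\sigma^3d\nu\ge1$. Cauchy–Schwarz gives $\rho\le\int\psi\,d\nu\le n_3^{1/3}$. From $\sigma^k\le2^k+2\sigma^{k-1}\psi$ we get
$$m_2\le6n_3^{2/3},\qquad m_4\le16+2\rho n_3 .$$
Expanding the fourth power and using Cauchy–Schwarz,
$$\operatorname{tr}(H-sE)^4\le\operatorname{tr}H^4-4s\operatorname{tr}H^3E+8s^2\operatorname{tr}H^2E^2+3s^4\operatorname{tr}E^4 .$$
Divide by $2N$ and take limits in the model (3). The trace of $H^3E$ contributes $\delta c^2n_3$. Separating equal and distinct summands shows that the trace of $H^2E^2$ contributes at most $\delta(7n_3^{2/3}+hn_3)$.

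For $E^4$, Hölder's inequality reduces the bound to $N^{-1}\operatorname{tr}(Y^\top Y)^4$, where $Y$ has as columns either the left or the right Gaussian vectors of (3). If a column has covariance $\Sigma$, Wick's formula gives the limit
$$\delta\,(1+6k_2+2k_2^2+4k_3+k_4),\qquad k_l=\lim q^{l-1}\operatorname{tr}\Sigma^l .$$
By convexity, $\operatorname{tr}\Sigma^l\le\sum_i\pi_i^l$. Hence $k_l\le(h^3n_3)^{(l-1)/3}$, and this term is at most $14\delta(1+h^3n_3)$. Altogether, for small $h$,
$$m_4'\le m_4-\delta\,(n_3/C-C). \tag{S11}$$

**Step 2: continuity.** The map $\mathcal F$ is uniformly $\mathcal W_1$-continuous on laws with bounded $m_4$. To see this, use orthogonal invariance to realize (3) for $\mu$ and $\tilde\mu$ with diagonal matrices of quantiles and common Gaussian variables. Suppose $\rho\le\tilde\rho$ and put $\Delta=\mathcal W_1(\mu,\tilde\mu)$.

Singular values are $\ell^1$-Lipschitz in the nuclear norm, by Mirsky's inequality. Also $\|\sqrt\pi-\sqrt{\tilde\pi}\|^2\le\|\pi-\tilde\pi\|_1\le2\Delta/\tilde\rho+o(1)$. Hence
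$$\mathcal W_1(\mu',\tilde\mu')\le\Delta+C\big(|\delta-\tilde\delta|+|\delta s-\tilde\delta\tilde s|+\sqrt{\tilde\rho\Delta}\big).$$
On laws with bounded $m_4$, the metrics $\mathcal W_1$ and $\mathcal W_3$ are uniformly equivalent. So $\delta$ and $\delta s=h\omega c^2\min(\int\sigma\psi\,d\mu,\ \sigma_{\rm cap}\rho)$ are uniformly continuous, which proves the claim.

**Step 3: a fixed point.** For $b\ge h^{-2}$, follow $\mathcal F$ by clipping to $[1/b,b]$. The Schauder–Tychonoff theorem gives a fixed law $\mu$ on this interval. It has $\rho>0$, since otherwise a nontrivial dilation would fix it.

For $k=2,4$, the fixed-point equation gives $m_k-m_k'\le kh^2m_k+h^2$. With (S11) and the bound on $m_4$, this yields
$$\rho n_3\le C(\rho+h).$$
Since $\rho^3\le n_3$, it follows that $\rho,m_4,m_4'\le C$. Now (S10) gives $\delta\le Ch^2$.

For the reverse bound, note that $\Lambda_{1/2}(\mu)$ is finite. The round lowers it by at most $\delta\bar\lambda(1/2)$, by (S2) applied to a flat input with singular values in $[1/b,b]$. The dilation raises it by $h^2/2$. Clipping lowers it by at most $\int\ln_+(\sigma/b)\,d\mathcal F\mu\le Cb^{-4}$. Therefore
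$$\delta\asymp h^2,\qquad \rho\asymp h,\qquad n_3\le C. \tag{S12}$$

For fixed $h$, we have $\mathcal W_1(\mathcal F\mu,\mu)\to0$ as $b\to\infty$. By (S11), any fixed number of iterates of $\mathcal F$ keep $m_4$ bounded. Step 2 therefore lets us choose $b=b(h)$ with
$$\mathcal W_3(\mathcal F^i\mu,\mu)\le h^3\qquad\text{for all } i\le h^{-3}. \tag{S13}$$

**Step 4: the limiting equation.** Let $h\to0$ along a subsequence such that
$$h^2/\delta\to\kappa\in(0,\infty),\qquad sc^2\to\alpha>0,\qquad \mu\to\mu_*,\quad \nu\to\nu_*\ \text{ in }\mathcal W_2 .$$
By (S12), $\mu_*$ lives on $[0,1]$ and $\nu_*$ on $[1,\infty)$.

Fix $y$. Write $p=p_{\mu_*}(y)$, and let $t,m$ be the quantities (S7) for $\nu_*$. Since $\chi=O(h)$, equation (S1) and the first paragraph of S1.5 show that the round changes $\Psi(y)$ by $\frac\delta2(\ln D_*+o(1))$, where
$$D_*=(1-\alpha m/y)^2+\alpha^2(t+P)(t+Q)/y^2 .$$
The dilation adds $h^2(1-p+o(1))$, and clipping adds $O(h^4)$. These changes sum to zero, so
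$$D_*=e^{-2\kappa(1-p)}\qquad\text{for all }y>0. \tag{S14}$$
In particular $\alpha P\le y$. Hence $\mu_*[0,y]\le2p\le Cy$, and $\mu_*$ has no atom at $0$.

A round has rank at most $\delta N$. Interlacing and the fixed-point equation therefore give $\mu(e^{-h^2}x,x]\le\delta$ for $1/b<x<b$. In the limit, $\mu_*(x,x']\le\kappa^{-1}\ln(x'/x)$. Together with $\mu_*[0,y]\le Cy$, this gives the Hölder bound.

**Step 5: $\nu_*$ is a point mass.** Substitute $z=iy$ and continue analytically. Now $p=\int z^2(z^2-\sigma^2)^{-1}d\mu_*$. Put
$$f_1=1+\alpha\int\frac{d\nu_*}{z-\sigma}+\frac{\alpha(P+Q)}{2z},\qquad f_2=1-\alpha\int\frac{d\nu_*}{z+\sigma}-\frac{\alpha(P+Q)}{2z}.$$
Factoring a difference of squares turns (S14) into
$$f_1f_2=e^{2\kappa(p-1)}-\frac{\alpha^2(P-Q)^2}{4z^2}. \tag{S15}$$
On $(1,\infty)$, both $f_2$ and the right side are real analytic, and $f_2$ is strictly increasing. The right side is bounded below there, because $p\ge1$ and $P-Q$ is a multiple of $p-1$.

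By Stieltjes inversion, $\nu_*$ has no mass in $(1,\infty)$ except possibly at a zero of $f_2$. If there is no zero, $\nu_*$ is the point mass at $\sigma_*=1$.

Otherwise let $\sigma_*>1$ be the unique zero. An atom of $\nu_*$ at $1$ would force $f_1f_2\to-\infty$ as $z\downarrow1$, which is impossible. So $\nu_*$ is the point mass at $\sigma_*$, and $f_2(\sigma_*)=0$ reads
$$\alpha(1+P+Q)=2\sigma_* .$$
Here $\alpha<2c^4\sigma_*$ and $Q\le P$, so $p>1+\frac12\tan^2\theta$. Since $p\le\sigma_*^2/(\sigma_*^2-1)$, we get $\sigma_*^2<1+2\cot^2\theta$.

In both cases the cap is inactive for small $h$, and $\alpha=a\sigma_*$.

**Step 6: the rate.** With $X=y^2/\sigma_*^2$, equation (S14) is now
$$D_\omega(X,p)=e^{-2\kappa(1-p)} .$$
As $y$ increases, $p$ runs through $(0,1)$. Minimizing (S8) over $X$ gives $\kappa\le\kappa_\omega$.

The minimizer $X^*(p)$ is bounded, so $X>X^*(p)$ for large $y$. If $X=X^*(p)$ for some $y$, then $\kappa=\lambda_\omega(p)/(1-p)\ge\kappa_\omega$. Otherwise $X>X^*(p)$ for all $y$. Then $B/X\le\sqrt{AB}\to0$ as $y\to0$, and
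$$\kappa=\lim_{p\to0}\frac{\lambda_\omega(p)}{1-p}\ge\kappa_\omega .$$
Thus $\kappa=\kappa_\omega$.

**Step 7: the schedule.** Take $\mu^\circ=\mu$ for a small $h$ in the subsequence. In round $i=0,1,\dots$, use the weight $(e^{ih^2}\sigma-1)_+$ and the batch fraction $h\int\psi\,d\mathcal F^i\mu$. By Lemma 1, the residual multiplied by $e^{ih^2}$ has law $\mathcal F^i\mu$.

By (S12) and (S13), uniformly for $i\le h^{-3}$ as $h\to0$:

- the batch fraction is $\delta(1+o(1))$;
- the rescaled measure $\nu$ has mean $\sigma_*+o(1)$ and variance $o(1)$, and $\chi=O(h)$;
- the fraction of singular values above $(1+\eta)\bar\sigma$ is $O(h/\eta)$;
- the logarithm of the error reduction is $ih^2+o(1)$.

Stop once $TN$ terms have been used, which takes $O(Th^{-2})$ rounds. Since $h^2/\delta\to\kappa_\omega$, all claims hold for small $h$. ∎

### S1.7 Proof of Proposition 1

By (S3), $\lambda_\omega\le\bar\lambda$, so $\kappa_\omega\le\bar\kappa$.

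Let $\bar p$ attain $\bar\kappa$. At $\bar p$, equality holds in (S3) for some $t\in(0,1)$. Take $m=\sqrt{t(1-t)}$ and the optimal $w>0$, and set $a=w\sqrt{t/(1-t)}$. Define $\lambda$ by the formula for $\lambda_\omega$ with this $a$, on the interval $(0,p_0)\subset(0,1)$ where $A>B$.

Both $\lambda$ and the line $\bar\kappa(1-p)$ touch $\bar\lambda$ from below at $\bar p$. So the line is tangent to $\lambda$.

We claim that $\lambda$ is convex. The function $f=\sqrt{AB}$ is a multiple of the square root of three positive affine factors $P,Q,A$. Their logarithmic derivatives satisfy $e_1,e_2>0>e_3$. Hence
$$\frac{f''}f=\frac14\Big(\sum_ie_i\Big)^2-\frac12\sum_ie_i^2\le0 .$$
So $A+B-2\sqrt{AB}$ is convex, and so is $\lambda$. It follows that $\lambda(p)\ge\bar\kappa(1-p)$ on $(0,p_0)$.

If $a\ge2c^4$, then $A=B$ at $p_0$, and $\lambda(p)=O((p_0-p)^2)$. This contradicts the linear lower bound. Thus $\omega=a/c^4<2$, $p_0=1$ and $\kappa_\omega=\bar\kappa$. ∎

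### S1.8 Proof of Theorem 4

Scale so that $\|W\|_F^2/N\to1$. Take the optimal $\omega$ from Proposition 1 and its law $\mu_*$. Put $\vartheta=\ln^{-10}(1/\varepsilon)$. Let $\mu^\circ$ come from Theorem 3 with $\eta=\vartheta$ and $T=\ln(8/\varepsilon)/\bar\kappa$.

**Step 1: approach $\mu_*$.** The law of $W$ is atomless. So some continuous $f\ge0$ with $f(0)=0$ maps it to within $\vartheta$ of $\mu_*$ in $\mathcal W_2$. Let $W_0$ be $W$ with $f$ applied to its singular values. The pair $W,W_0$ is flat.

Run rounds on $W-W_0$ with $\psi(\sigma)=\sigma$, $\delta=1$ and $s=c^2m_1/2$. By (S9), each multiplies $m_2$ by at most $1-c^4/2$. After $O(\ln(1/\vartheta))$ rounds, that residual has Frobenius norm at most $\vartheta\sqrt N$.

Subtract the same terms from $W$. By Lemma 1 the result $R$ is flat. Its law is within $2\vartheta$ of $\mu_*$.

Round the singular values of $R$ down to a grid of mesh at most $\min(\varepsilon/4,\vartheta)$ whose positive points are not atoms of its law. The result $R^\flat$ is still flat. Indeed, a step function $g$ of $H$ has continuous approximants with $|g-g_0|\le g_1$, where $g_1$ is even, vanishes at $0$ and has arbitrarily small integral. Then
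$$|(g-g_0)(H)_{ik}|^2\le g_1(H)_{ii}\,g_1(H)_{kk}.$$

**Step 2: reach $\mu^\circ$ by a low-rank change.** Let $(\alpha_i)$ be the singular values of $R^\flat$ and $(\beta_i)$ the quantiles of $\mu^\circ$, both decreasing and padded with zeros. Both empirical laws are within $4\vartheta$ of $\mu_*$. By the Hölder bound, their distribution functions differ by at most
$$C\inf_{l>0}\big(\vartheta^2/l^2+\sqrt l\big)=O(\vartheta^{2/5}).$$
So $\alpha_{i+k}\le\beta_i$ and $\beta_{i+k}\le\alpha_i$ for some $k=O(N/\ln^4(1/\varepsilon))$.

There is then a matrix $R^\circ$ with singular values $(\beta_i)$ and $\operatorname{rank}(R^\flat-R^\circ)\le2k$. This is a weak form of Thompson's theorem [13], and we include the argument.

By the converse of rank-one interlacing, any nonnegative sequence that interlaces the singular values of a matrix $Y$ from below consists of the square roots of the eigenvalues of some $Y^\top Y-xx^\top$. Positivity gives $x=Y^\top e$ with $\|e\|\le1$. The rank-one change $(I-ee^\top)^{1/2}Y$ then realizes that sequence. The sequences $\max(\alpha_{i+l},\min(\alpha_i,\beta_i))$, for $0\le l\le k$, lead from $\alpha$ to $\min(\alpha,\beta)$ in $k$ such changes. Do the same from $\beta$, and identify the two endpoints by orthogonal transformations.

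**Step 3: make $R^\circ$ flat.** Apply to $R^\circ$ a Haar element of the group of orthogonal pairs that fix $R^\flat$. This preserves its singular values and the rank bound. The group is a product of boundedly many orthogonal groups, acting on the singular subspaces of $R^\flat$.

A subspace of dimension $o(N)$ has a projection with diagonal $o(1)$, so it changes entries by only $o(1)$. For the remaining factors, concentration of measure puts every entry of each power of the dilation within $o(1)$ of its mean.

That mean commutes with the group. It is therefore a bounded combination of the four blocks of the spectral projections of the dilation of $R^\flat$. These are entrywise close to combinations of $\Pi_1,\Pi_2$, and the block traces converge because the singular values are prescribed. Hence $R^\circ$ is flat.

**Step 4: finish.** For small $\varepsilon$, the matrix $Z=R^\flat-R^\circ$ is a negligible correction. Apply the rounds of Theorem 3 to $R^\circ$. They use at most $(T+1)N$ terms and leave error at most $\varepsilon\sqrt N/2$. Rounding contributes at most $\varepsilon\sqrt N/4$, and Step 1 used $O(N\ln\ln(1/\varepsilon))$ terms. Every direction satisfies (2), by Lemma 1. ∎
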